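\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ul}{\underline}
\newcommand{\eps}{\varepsilon}

\title{Pure Market-Clearing Equilibria\\ in Large Multiperiod Groundwater Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textsc{Abstract:}
The main result of Cialenco and Ludkovski on groundwater trading and banking asserts that, on a finite horizon, a pure sub-game perfect equilibrium exists and clears the market. We show that this can fail with any even number of agents. We then prove it, and extend it to the discounted infinite horizon, for markets with capped banking, smooth allocation densities, supply within the range of demand, and sufficiently many agents. The equilibria are exact, and under discounting the required number of agents does not depend on the horizon. Our first theorem allows arbitrary $C^2$ utilities with $U'>0>U''$ and nonsmooth profit functions. It applies when every agent has many peers of her type, allocations are conditionally independent, and either banked amounts are occasionally misrecorded or the allocation laws have wide tails of small mass. Our second theorem treats discounting, risk-neutral agents, possibly all different, with strongly concave profits, strictly decreasing aggregate demand and proportional allocations. There the finite-horizon equilibrium is unique, and for time-independent data its prices converge geometrically to those of a stationary equilibrium.

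\medskip
\noindent\textsc{Keywords:} groundwater market, water banking, sub-game perfect equilibrium, pure strategies, market clearing, infinite horizon.

\noindent\textsc{MSC2020:} 91A15, 91B76, 91B50. \qquad \textsc{JEL:} C73, D47, Q25.
}

\section{Introduction}

This paper is about the existence of equilibrium in dynamic groundwater markets. In the model of Cialenco and Ludkovski \cite{CL}, finitely many agents receive random pumping rights. In each period they use these rights in production, trade them at a posted price, or bank them. Theorems 2.6 and 2.7 of \cite{CL} state that, on a finite horizon, backward induction yields a pure sub-game perfect equilibrium in which the market clears.

The difficulty is that an agent who banks water moves tomorrow's price. Her continuation value is concave in her balance if future prices are held fixed, but it need not be concave once their response is included. The proofs in \cite{CL} rely on this concavity. Without it, best responses can jump, and there may be no clearing price.

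We make three contributions. First, Proposition~\ref{pr:example} gives a two-period market, with any even number of agents, that satisfies the hypotheses of \cite[Theorem 2.7]{CL} and has no pure clearing equilibrium. Any valid existence theorem therefore needs further hypotheses.

Second, Theorem~\ref{th:averse} and Corollary~\ref{co:averse} establish exact pure clearing equilibria for strictly risk-averse agents, on finite horizons and on the discounted infinite horizon. Besides capped banking and consumable allocations, we require many agents of each type and smooth idiosyncratic noise that hides an agent among her peers. We put no bound on risk aversion and do not ask that profits be differentiable. Continuation equilibria may be multiple and prices discontinuous in the state. The idea is to select continuation equilibria anonymously. An agent's continuation value is then close \emph{in $C^2$} to that of an outsider with no price impact, and the outsider's value is strongly concave uniformly in the horizon.

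Third, Theorem~\ref{th:neutral} treats large discounted markets of risk-neutral agents with regular demand who share a smoothly distributed recharge in fixed proportions. No two agents need be alike. Here we also obtain uniqueness on finite horizons, a goal raised in \cite[Section 2]{CL}, and a geometric rate of convergence to a stationary equilibrium.

\subsection{Existing Literature on Equilibria with Storage}

The closest work is \cite{CL}. Among other strategic storage models, Eschenbaum and Greber \cite[Proposition 2]{EG} obtain pure Markov perfect equilibria in a finite-horizon electricity market provided that continuation values are concave, a condition they examine for particular pricing rules. Balakin and Roger \cite{BR} construct collusive equilibria between two storage operators. When agents ignore their effect on future prices, equilibria are known from Deaton and Laroque \cite{DL} for risk-neutral storers, and from Brumm, Kryczka and Kubler \cite{BKK} for heterogeneous agents with atomless shocks. The contraction in Theorem~\ref{th:neutral} is a strategic counterpart of the one in \cite{DL}. That price impact can destroy concavity, and existence with it, goes back to Roberts and Sonnenschein \cite{RS}.

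Noise and large numbers are known to limit individual influence \cite{Gr,AS,PRU,PSS}. Those arguments, like the mean field approach \cite{SBR}, lead to approximate optimality. We use small influence to recover concavity, and so obtain exact equilibria of the finite game. Lemma~\ref{le:hide} combines the ``privacy blanket'' decomposition of Balle, Bell, Gasc\'on and Nissim \cite{BBGN} with a variance bound in the spirit of \cite{AS}. Uniform trembles in anonymous games appear in \cite{PSS}.

\begin{remark}
General existence theorems for discounted stochastic games \cite{NR,BD,HS} give mixed or correlated strategies, and would not yield market clearing here. Our infinite-horizon argument borrows two devices from that literature: a fixed point with public randomization \cite{NR}, and the removal of the randomization by Mertens' measurable choice theorem \cite{Me}, as in \cite{BD}.
\end{remark}

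\section{Model and Dynamic Equilibrium}

Agents $j=1,\dots,J$ trade at the dates $0\le t<T$, where $T\le\infty$. Water left after the last date is lost. The discount factor is $\beta\in(0,1]$. If $T=\infty$, then $\beta<1$ and the data do not depend on $t$. The recharge regime $r(t)$ is an exogenous finite Markov chain with transition matrix $Q$.

At date $t$ the history is public and agent $j$ holds rights $W_j(t)$. Simultaneously, a price-setter posts $p>0$ and each agent chooses consumption $C_j\in[\ul c_j,\bar c_j]\subset\R_+$ and banking $b_j\in[0,\bar b_j]$. Her sale and her profit are
\[
\psi_j=W_j-C_j-b_j,\qquad L_j=G_j(t,r,C_j)+p\psi_j .
\]
She maximizes $\E\sum_t\beta^tU_j(L_j(t))$. The functions $G_j(t,r,\cdot)$ and $U_j:\R\to\R$ are continuous, concave and strictly increasing. We often drop $(t,r)$ from the notation. The caps $\bar b_j$ are positive and finite, as in the numerical studies of \cite{CL}. The price-setter's loss in each period is $p(\sum_j\psi_j)^2$. Accounts evolve by
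\begin{equation}\label{eq:dyn}
W_j(t+1)=\tilde b_j(t)+R_j(t+1),
\end{equation}
where $R_j\ge0$ is the new allocation and $\tilde b_j$ is the recorded balance. With probability $1-\eps$ we have $\tilde b_j=b_j$. Otherwise $\tilde b_j$ is uniform on $[0,\bar b_j]$. These recording errors are independent of each other and of everything else, and $\eps\in[0,\frac12]$. The dynamics of \cite{CL} are the case $\eps=0$.

\subsection{Allocations, profits and preferences}

We consider two classes of markets.

\medskip\noindent\textbf{Assumption A (risk-averse agents).}
There are finitely many types $k$, and agents of one type have the same data.
\begin{itemize}
\item[(A1)] $U_k\in C^2(\R)$ and $U_k'>0>U_k''$. For a constant $M$, $|G_k|\le M$ and all slopes of $G_k$ are at least $1/M$.
\item[(A2)] Given the past and $r(t)=r$, the allocations $R_j(t)$ are independent. For type $k$ they have a density $g_k(\cdot|r)\in C^2(\R)$ that vanishes outside $[\ul R_k,\bar R_k]$.
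\item[(A3)] The interval $I_k=[\ul R_k,\bar R_k+\bar b_k]$ lies in $(\ul c_k,\bar c_k]$ and contains the initial accounts of type $k$.
\end{itemize}
If an agent of type $k$ banks $y$ and the next regime is $r$, her next account has density
\[
f_k(x|y,r)=(1-\eps)g_k(x-y|r)+\frac{\eps}{\bar b_k}\int_0^{\bar b_k}g_k(x-s|r)\,ds,\qquad x\in I_k .
\]
For given $k,r$ let $\ul f(x)=\min_{y\in[0,\bar b_k]}f_k(x|y,r)$. For $h:I_k\to\R$ put
\[
[h]_N=\inf_E\Big\{2\int_E|h|+\Big(\frac1N\int_{I_k\setminus E}\frac{h^2}{\ul f}\Big)^{1/2}\Big\},
\]
where $E\subset I_k$ runs over the Borel sets containing $\{\ul f=0\}$. The number
\[
\eta(N)=\sup_{k,r,y}\ \max_{i=0,1,2}\ [\partial_y^if_k(\cdot|y,r)]_N
\]
measures how visible one banking decision is in an unlabeled list of $N$ accounts.

\medskip\noindent\textbf{Assumption B (risk-neutral agents).}
There are constants $M$ and $0<\ul p<\bar p$ such that:
\begin{itemize}
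\item[(B1)] $U_j(L)=L$, $\eps=0$ and $\beta<1$. The function $G_j(C)+C^2/(2M)$ is concave, and $|G_j|,\bar c_j,\bar b_j\le M$.
\item[(B2)] $R_j(t)=\theta_j\rho(t)$, where $\theta_j\in[0,M]$ and $\sum_j\theta_j=J$. Given the past and $r(t)=r$, the recharge $\rho(t)$ has a density $g(\cdot|r)\in C^2(\R)$ that vanishes outside $[\ul R,\bar R]$.
\item[(B3)] Let $\bar B=J^{-1}\sum_j\bar b_j$. For all $(t,r)$, the mean demand $d(p)=J^{-1}\sum_j\arg\max_C\{G_j(C)-pC\}$ is strictly decreasing on $[\ul p,\bar p]$, with $d(\bar p)<\ul R$ and $d(\ul p)>\bar R+\bar B$. The mean initial account lies in $I=[\ul R,\bar R+\bar B]$.
\end{itemize}

Under either assumption there are finitely many densities $g$. Fix $a,g_*>0$ and $D\ge1$ such that each of them is at least $g_*$ on some interval of length $3a$, and $\|g'\|_1,\|g''\|_1\le D$.

\subsection{Sub-game perfect equilibria}

\begin{definition}
A \emph{clearing equilibrium} is a profile of pure Borel strategies such that, after every history, $\sum_j\psi_j=0$ and no agent can raise her expected continuation payoff by changing her strategy. It is \emph{Markov} if the actions at date $t$ depend only on $(t,W(t),r(t))$.
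\end{definition}

In such a profile the price-setter's loss is zero, so it is sub-game perfect for all $J+1$ players. As in the recursion of \cite[Section 2.3]{CL}, a deviating agent may change her trade at the posted price, and later play responds to the state she brings about. (If deviations themselves had to clear the market, no agent could alter her trade, and prices would play no role in determining trades.)

\begin{theorem}\label{th:averse}
Under Assumption A there is $\eta_0>0$, given by \eqref{eq:eta0}, with the following property. Suppose that each type has at least $N$ agents and $\eta(N)\le\eta_0$.
\begin{itemize}
\item[(i)] If $T<\infty$, there is a Markov clearing equilibrium.
\item[(ii)] If $T=\infty$, there is a clearing equilibrium whose actions are a time-independent function of $(W(t),b(t-1),r(t))$, where $b(-1)=0$.
\end{itemize}
The constant $\eta_0$ does not depend on $\eps$ or on the numbers of agents, and it depends on the densities only through $\ul R_k,\bar R_k,a,g_*,D$. If $\beta<1$, it does not depend on $T$.
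\end{theorem}

For $\eps=0$ we have $b(t-1)=W(t)-R(t)$. The equilibrium in (ii) is then stationary in the state variables of \cite{CL}: accounts, allocations and regime.

\begin{corollary}\label{co:averse}
Under Assumption A, conclusions (i) and (ii) hold in each of the following cases.
\begin{itemize}
\item[(a)] $\eps>0$, and each type has at least $N_0(\eps)$ agents.
\item[(b)] $\eps=0$ and $g_k=(1-\alpha)g_k^0+\alpha g_k^1$, where $0<\alpha\le\alpha_0$, and each type has at least $N_0/\alpha$ agents. Here $g_k^0,g_k^1$ are any fixed densities as in (A2) such that $g_k^1(\cdot|r)>0$ on $\operatorname{supp}g_k^0(\cdot|r)+[-\bar b_k,\bar b_k]$.
\end{itemize}
The constants $N_0(\eps),N_0<\infty$ and $\alpha_0>0$ depend on the data of the types and on $\beta$. They depend on $T$ only if $\beta=1$.
\end{corollary}

\begin{theorem}\label{th:neutral}
Under Assumption B there are $J_0$ and $K$, depending only on $M,\ul p,\bar p,\beta,\ul R,\bar R$ and the densities, such that the following holds for $J\ge J_0$.
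\begin{itemize}
\item[(i)] For every $T<\infty$ there is exactly one clearing equilibrium, even among history-dependent profiles. Its price, consumption and banking depend only on $t$, $r(t)$ and $x=J^{-1}\sum_jW_j(t)$.
\item[(ii)] For time-independent data, the game with $T=\infty$ has a stationary Markov clearing equilibrium. Its price function $p^\infty$ and the date-$0$ price function $p^T$ of the $T$-period game satisfy
\[
\sup_{x,r}|p^T(x,r)-p^\infty(x,r)|\le K\big(\beta+KJ^{-1/2}\big)^T,\qquad \beta+KJ^{-1/2}<1 .
\]
\end{itemize}
\end{theorem}

These results are proved in Appendix~\ref{sec:proofs}, with the tools of the next subsection.

\subsection{Dynamic programming}\label{sec:dp}

Fix accounts $w$ and continuous continuation values $Z_j(b)$. A \emph{stage equilibrium} is a triple $(p,C,b)$ with $\sum_j\psi_j=0$ in which each $(C_j,b_j)$ maximizes
\begin{equation}\label{eq:stage}
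U_j\big(G_j(C_j)+p(w_j-C_j-b_j)\big)+Z_j(b_j,b_{-j}).
\end{equation}
In any best response, $C_j$ attains $\Pi_j(p)=\max_C\{G_j(C)-pC\}$.

Suppose a profile plays a stage equilibrium at every state, with bounded payoffs \eqref{eq:stage}. Suppose also that $Z_j(b)$ always equals $\beta$ times the expected payoff \eqref{eq:stage} at the next date given $b$, with $Z_j=0$ at a last date. Then these payoffs solve each agent's Bellman equation, so the profile is a clearing equilibrium. All our equilibria are obtained in this way.

\begin{lemma}\label{le:stage}
Let each $Z_j$ be concave in $b_j$. Suppose that, whenever all agents play best responses, $\sum_j\psi_j\le0$ if $p=\ul p$ and $\sum_j\psi_j\ge0$ if $p=\bar p$. Then there is a stage equilibrium with $p\in[\ul p,\bar p]$.
\end{lemma}

\begin{proof}
Add the Arrow--Debreu auctioneer, who chooses $p\in[\ul p,\bar p]$ to maximize $-p\sum_j\psi_j$. Action sets are compact and convex, and payoffs are continuous and concave in own actions. So a pure Nash equilibrium exists. If $\sum_j\psi_j>0$ there, then $p=\ul p$. If $\sum_j\psi_j<0$, then $p=\bar p$. Both cases contradict the hypothesis.
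\end{proof}

Banking spreads a marginal unit of water over many periods, which flattens marginal values. The next lemma bounds this effect uniformly in the horizon. Let $\ell$ bound the caps and let $\kappa_0>0$. Put $\gamma=\beta g_*/2$, choose $\xi\ge0$ with $\gamma ae^{\xi a/2}\ge4$, and set
\[
c_0=\tfrac12\kappa_0a\,e^{-\xi(\ell+a)},\qquad \kappa=\gamma c_0,\qquad \omega(s)=\kappa\,(s\wedge a)\,e^{\xi(s+a)} .
\]
Call a function $\lambda$ on an interval \emph{steep} if it is nonincreasing and
\[
\lambda(x_1)-\lambda(x_2)\ge c_0e^{\xi(x_2-x_1)}\qquad\text{whenever } a\le x_2-x_1\le\ell+a .
\]
Call $\zeta$ \emph{$\omega$-decreasing} if $\zeta(y)-\zeta(y+s)\ge\omega(s)$ for $s\ge0$. Both properties are preserved by averaging and by multiplication by constants $\ge1$. A differentiable $\omega$-decreasing function has derivative at most $-\kappa$.

\begin{lemma}\label{le:steep}
(a) Let $\lambda$ be steep on $[\ul R,\bar R+\bar b]$, where $\bar b\le\ell$. Let $g$ be a density on $[\ul R,\bar R]$ that is at least $g_*$ on an interval of length $3a$. Then $\zeta(y)=\frac\beta2\int\lambda(y+\rho)g(\rho)\,d\rho$ is $\omega$-decreasing on $[0,\bar b]$.

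(b) A nonincreasing $\lambda$ is steep if for all $x_1<x_2$ there is a number $s$ such that
\[
\lambda(x_1)-\lambda(x_2)\ge\kappa_0(x_2-x_1-s)\quad\text{and, if $s>0$,}\quad \lambda(x_1)-\lambda(x_2)\ge\omega(s)-c_0 .
\]
\end{lemma}

\begin{proof}
(a) Let $g\ge g_*$ on $[\rho_0,\rho_0+3a]$ and put $x_0=y+\rho_0$. Since $\lambda$ is nonincreasing,
\begin{align*}
\zeta(y)-\zeta(y+s)&\ge\gamma\int_0^{3a}[\lambda(x_0+\rho)-\lambda(x_0+s+\rho)]\,d\rho\\
&=\gamma\int_0^{s\wedge3a}[\lambda(x_0+\rho)-\lambda(x_0+3a+s-\rho)]\,d\rho .
\end{align*}
The last integrand is nonnegative. For $\rho\le s\wedge a$ its two arguments are at least $s+a$ apart, so it is at least $c_0e^{\xi(s+a)}$.

(b) Let $\Delta=x_2-x_1\in[a,\ell+a]$. If $s\le\Delta-a/2$, the first bound is at least $\kappa_0a/2\ge c_0e^{\xi\Delta}$. Otherwise $s>a/2$ and $\omega(s)\ge\gamma c_0\frac a2e^{\xi(\Delta+a/2)}\ge2c_0e^{\xi\Delta}$, so the second bound suffices.
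\end{proof}

\section{A Market without a Clearing Equilibrium}

Let $J\ge2$ be even, $T=2$, $\eps=0$ and $\beta\in[\frac12,1]$. All agents have the consumption interval $[1,20]$, the cap $4$, and the same concave utility $U\in C^1(\R)$ with $\frac12\le U'\le1$. Their profit function is $G/10$ at date $0$ and $G$ at date $1$, where
\[
G'(C)=44-C-(C-9)^+ .
\]
Each starts with $W_j(0)=2$. At date $1$, half of them receive $R_j=6$ and the others $R_j=10$.

\begin{proposition}\label{pr:example}
This market has no clearing equilibrium.
\end{proposition}

\begin{proof}
Suppose it has one. Let $B$ be the mean amount banked at date $0$, so that the mean account at date $1$ is $x=B+8$. At date $1$ nobody banks and all demand the same amount. Hence, after any history, each agent consumes $x$ and the price is $G'(x)$. Agent $j$ sells $\psi_j^1=b_j+R_j-x$ and earns $L_j^1=G(x)+G'(x)\psi_j^1$. The one-sided derivatives of this profit are
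\begin{equation}\label{eq:kink}
\partial^\pm_{b_j}L_j^1=G'(x)+G''(x\pm)\,\psi_j^1/J .
\end{equation}
At date $0$, with price $p$, she earns $L_j^0=\Pi(p)+p(2-b_j)$.

Clearing at date $0$ gives $B\le1$, so $x\in[8,9]$ and some agent has $b_j\le1$. For her $\psi_j^1\le3$, and the right derivative in \eqref{eq:kink} is at least $35-6/J\ge32$. She does not wish to bank more, so $p\ge32\beta/2\ge8$. This exceeds every slope of $G/10$. Thus all agents consume $1$ at date $0$, and $B=1$, $x=9$.

The agents with $R_j=10$ now have $\psi_j^1\ge1$, so some agent is a buyer, meaning $\psi_j^1<0$. Every buyer has $b_j<3$. Since $G''(9-)=-1$ and $G''(9+)=-2$, the right derivative of her objective strictly exceeds the left one. This is impossible at an interior maximum. Hence every buyer $j$ has $b_j=0$, and
\[
pU'(L_j^0)>35\beta\,U'(L_j^1).
\]
Since $B=1$, some agent $i$ has $b_i>0$. She is not a buyer and does not wish to bank less, so
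\[
pU'(L_i^0)\le35\beta\,U'(L_i^1).
\]
But $L_i^0<L_j^0$ and $L_i^1>L_j^1$. The two inequalities therefore contradict the concavity of $U$.
\end{proof}

The data are increasing, concave and $C^1$ with bounded derivatives, as \cite[Theorem 2.7]{CL} requires; the terminal profit in the recursion there is taken to be zero. The proof uses only small deviations, and clearing forces $b_j\le J$ and $\psi_j(0)\ge1-J$. It therefore also applies if the cap is replaced by the constraints $b_j\le\sum_iW_i$ and $\psi_j\ge-\sum_{i\ne j}W_i$ of \cite{CL}, which are slack at both dates.

\begin{remark}
Fix $J$, let each allocation have any law within distance $s$ of its value above, and let $\eps\le s$. For small $s$ there is still no clearing equilibrium. Indeed, the continuation values are uniformly Lipschitz and converge uniformly as $s\to0$. Date-$0$ clearing prices would stay bounded, since at a high price nobody banks and there is excess supply. A limit of stage equilibria would be a stage equilibrium with $p\ge0$, which the proof excludes. With $U\in C^2$, $U''<0$, independent allocations with $C^2$ densities and $[\ul R_k,\bar R_k]=[\frac32,15]$, these markets satisfy Assumption A. So for risk-averse agents neither large numbers alone nor noise alone guarantees existence.
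\end{remark}

\section{Conclusion}

Concave primitives do not ensure that a groundwater market with banking clears in pure strategies. In the two classes of markets studied here, smooth noise and a large population do, on finite and discounted infinite horizons alike.

The population thresholds in our proofs are very large, and the theorems do not cover the two-agent experiments of \cite{CL}. Nor do we treat the variant computed there, in which agents also anticipate the effect of banking on the current price. We leave open whether Theorem~\ref{th:averse} holds without repeated types, and whether large markets have clearing equilibria for all densities in (A2) when $\eps=0$.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:averse}}

We use three standard results.
\begin{itemize}
\item[(F1)] (Kuratowski--Ryll-Nardzewski.) A correspondence between compact metric spaces with nonempty values and closed graph has a Borel selection.
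\item[(F2)] (Kakutani--Fan--Glicksberg.) A correspondence from a nonempty compact convex subset of a Banach space to itself, with nonempty convex values and closed graph, has a fixed point.
\item[(F3)] (Mertens \cite{Me}, combined with Lyapunov's convexity theorem.) Let $S,X$ be compact metric spaces and $P(dx|s)$ an atomless Borel probability kernel. Let $\mathcal V:S\times X\rightrightarrows\R^J$ have nonempty values and compact graph. For each Borel selection $V$ of the convex hull of $\mathcal V$, there is a Borel selection $V^*$ of $\mathcal V$ with $\int V^*(s,x)P(dx|s)=\int V(s,x)P(dx|s)$ for every $s$.
\end{itemize}
Throughout, $k$ denotes the type of agent $j$, and $\eta=\eta(N)$.

\medskip\noindent\textbf{Step 1: constants.}
Put $\ul p=1/(2M)$. Choose $p_0>\ul p$ with $p_0(\ul R_k-\ul c_k)\ge2M+1$ for all $k$, and set
\[
\bar p=p_0\max_k\frac{U_k'(-M)}{U_k'(M+1)},\qquad \Lambda_k=\bar p\,U_k'(M+1),\qquad \Lambda_k^+=\bar p\,U_k'(M)>\Lambda_k .
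\]
Let $u_k(s;p)=U_k(\Pi_k(p)+ps)$. For $p\in[\ul p,\bar p]$ and $|s|\le\bar c_k$, the argument of $U_k$ lies in a fixed compact interval. So $|u_k|\le\bar u$ and $u_k''\le-\kappa_0<0$ there, for some constants $\bar u,\kappa_0$. We use this $\kappa_0$ and $\ell=\max_k\bar b_k$ in Lemma~\ref{le:steep}.

For $x\in I_k$ we have $\Pi_k(p)+px\ge-M+p(\ul R_k-\ul c_k)$. This is always at least $-M$, and it is at least $M+1$ if $p\ge p_0$. Treating $p\le p_0$ and $p\ge p_0$ separately gives
\begin{equation}\label{eq:up}
u_k'(x;p)\le\Lambda_k,\qquad x\in I_k,\ p\in[\ul p,\bar p].
\end{equation}
Let $H=\beta/(1-\beta)$ if $\beta<1$, and $H=T$ if $\beta=1$. Define
\begin{equation}\label{eq:eta0}
A=(1+H)\bar u+\max_k|I_k|\Lambda_k,\qquad
\eta_0=\frac{\min\{\kappa,\ \min_k(\Lambda_k^+-\Lambda_k)\}}{2HAD}.
\end{equation}

\medskip\noindent\textbf{Step 2: the induction hypothesis.}
Let $\Gamma$ be the group of type-preserving permutations of the agents. It acts on vectors by $(\sigma b)_{\sigma j}=b_j$. A function is \emph{symmetric} if it is $\Gamma$-invariant.

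Alongside the continuation values $Z_j(b,r)$ we carry functions $z_k(y;b,r)$, $y\in[0,\bar b_k]$. They represent the continuation value of an outsider of type $k$ who banks $y$ while the market banks $b$. Primes denote derivatives in the first variable. For $\tau\in[0,H]$, call $(Z,z)$ \emph{$\tau$-admissible} if $Z,z,z'$ are continuous and
\begin{itemize}
\item[(P1)] $Z_{\sigma j}(\sigma b,r)=Z_j(b,r)$ for $\sigma\in\Gamma$, and $z_k$ is symmetric in $b$;
\item[(P2)] $|z_k|\le\tau\bar u$, $\ 0\le z_k'\le\Lambda_k$, and $z_k'$ is $\omega$-decreasing in $y$;
\item[(P3)] $|Z_j((y,b_{-j}),r)-z_k(y;b,r)|\le2\tau A\eta$ for all $j,y,b,r$;
\item[(P4)] $Z_j$ is concave in $b_j$, with slopes at most $\Lambda_k^+$.
\end{itemize}
In Steps 3 and 4, $(Z,z)$ is either $\tau$-admissible or the zero pair with $\tau=0$.

\medskip\noindent\textbf{Step 3: one period.}
Let $w_j\in I_k$ for all $j$. At $p=\ul p$ each best response has $C_j=\bar c_k\ge w_j$, so $\psi_j\le0$. Now let $p=\bar p$. A best response with $b_j=0$ has $L_j\ge M+1$ by Step 1. One with $b_j>0$ has $\bar pU_k'(L_j)\le\Lambda_k^+$ by (P4), so $L_j\ge M$. In both cases $\bar p\psi_j=L_j-G_k(C_j)\ge0$.

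By Lemma~\ref{le:stage}, the set $\mathcal E(w,r)$ of stage equilibria with $p\in[\ul p,\bar p]$ is nonempty. The correspondence $\mathcal E$ has closed graph, and $\mathcal E(\sigma w,r)=\sigma\mathcal E(w,r)$. An \emph{anonymous rule} is a Borel probability kernel $\mu(\cdot|w,r)$ carried by $\mathcal E(w,r)$ such that $\mu(\cdot|\sigma w,r)$ is the image of $\mu(\cdot|w,r)$ under $\sigma$. Such rules exist: average a selection from (F1) over $\Gamma$. Given one, define
\begin{align*}
V_j(w,r)&=\int\big[u_k(w_j-b_j;p)+Z_j(b,r)\big]\,\mu(dp,dC,db|w,r),\\
v_k(x;w,r)&=\int\max_{y\in[0,\bar b_k]}\big[u_k(x-y;p)+z_k(y;b,r)\big]\,\mu(dp,dC,db|w,r),\qquad x\in I_k .
\end{align*}
Then $V_{\sigma j}(\sigma w,r)=V_j(w,r)$, and $v_k$ is symmetric in $w$. Since $b_j$ is a best response, (P3) gives
\begin{equation}\label{eq:Vv}
|V_j(w,r)-v_k(w_j;w,r)|\le2\tau A\eta .
\end{equation}
We claim that $v_k$ is $C^1$ in $x$ and
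\begin{equation}\label{eq:v}
|v_k|\le(1+\tau)\bar u,\qquad 0\le v_k'\le\Lambda_k,\qquad v_k'\text{ is steep}.
\end{equation}
It suffices to check this for the integrand, at fixed $(p,b)$. The first bound is clear. The maximizer $y(x)$ is unique, so the maximum is concave and $C^1$ with derivative $\lambda(x)=u_k'(x-y(x);p)>0$. If $y(x)=0$, then $\lambda(x)\le\Lambda_k$ by \eqref{eq:up}. If $y(x)>0$, then $\lambda(x)\le z_k'(y(x))\le\Lambda_k$.

Let $x_1<x_2$ and $s=y(x_2)-y(x_1)$. The first inequality in Lemma~\ref{le:steep}(b) holds because $\lambda$ is nonincreasing and $u_k''\le-\kappa_0$. For the zero pair, $y\equiv0$ and $s=0$. Otherwise, if $s>0$, then $y(x_1)<\bar b_k$ and $y(x_2)>0$, so
\[
\lambda(x_1)-\lambda(x_2)\ge z_k'(y(x_1))-z_k'(y(x_2))\ge\omega(s).
\]
Thus $\lambda$ is steep, and \eqref{eq:v} follows.

\medskip\noindent\textbf{Step 4: admissibility is preserved.}
Under $\E_{b,r'}$ let the $W_j$ be independent with densities $f_k(\cdot|b_j,r')$. The \emph{update} of $(Z,z)$ by $\mu$ is
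\begin{align*}
\hat Z_j(b,r)&=\beta\sum_{r'}Q_{rr'}\,\E_{b,r'}V_j(W,r'),\\
\hat z_k(y;b,r)&=\beta\sum_{r'}Q_{rr'}\int f_k(x|y,r')\,\E_{b,r'}v_k(x;W,r')\,dx .
\end{align*}
We show that it is $\hat\tau$-admissible, provided $\hat\tau:=\beta(1+\tau)\le H$.

The variables $(y,b)$ enter only through the densities, so both functions are $C^2$. Property (P1) is inherited from $V$ and $v$. Next,
\[
\hat z_k'(y;b,r)=\beta(1-\eps)\sum_{r'}Q_{rr'}\,\E_{b,r'}\int v_k'(y+\rho;W,r')\,g_k(\rho|r')\,d\rho .
\]
Hence (P2) follows from \eqref{eq:v} and Lemma~\ref{le:steep}(a). In particular $\hat z_k''\le-\kappa$.

For $i=0,1,2$ let $h=\partial_y^if_k(\cdot|y,r')$. Then $\|h\|_1\le D_i$, where $D_0=1$ and $D_1=D_2=D$. We have
\[
\partial_y^i\big[\hat Z_j((y,b_{-j}),r)-\hat z_k(y;b,r)\big]
=\beta\sum_{r'}Q_{rr'}\int h(x)\,\E_{b,r'}\big[V_j((x,W_{-j}),r')-v_k(x;W,r')\big]dx .
\]
By \eqref{eq:Vv}, replacing $V_j((x,W_{-j}),r')$ with $v_k(x;(x,W_{-j}),r')$ changes each integral by at most $2\tau A\eta D_i$. By \eqref{eq:v} and Lemma~\ref{le:hide} below, the resulting integral has modulus at most $A\eta+A\eta D_i$. Therefore
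\[
\Big|\partial_y^i\big[\hat Z_j((y,b_{-j}),r)-\hat z_k(y;b,r)\big]\Big|\le2\hat\tau A\eta D_i .
\]
For $i=0$ this is (P3). For $i=1,2$, since $\eta\le\eta_0$, it gives $\partial_{b_j}\hat Z_j\le\Lambda_k^+$ and $\partial_{b_j}^2\hat Z_j\le0$. This is (P4).

\medskip\noindent\textbf{Step 5: finite horizon.}
Start from the zero pair at date $T-1$ and work backward. The levels $\tau$ never exceed $H$. At each date take a Borel selection of $\mathcal E$. On the vectors $w$ with distinct coordinates, redefine it by sorting $w$ within types, applying the selection, and undoing the sort. This pure selection agrees with its $\Gamma$-average, an anonymous rule, outside a Lebesgue null set. Since $W$ has a density for every $b$, the continuation values that it generates are exactly the $\hat Z_j$. By Section~\ref{sec:dp}, these selections form a Markov clearing equilibrium. This proves (i).

\medskip\noindent\textbf{Step 6: infinite horizon.}
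Now $\beta(1+H)=H$. By \eqref{eq:Vv} and \eqref{eq:v}, the functions $V$ and $v$ are bounded uniformly over all pairs and rules. So for all updates, $\hat Z,\hat z,\hat z'$ have a common Lipschitz constant in $(y,b)$. Let $\mathcal K$ be the set of $H$-admissible pairs with this Lipschitz constant. It is convex and contains the updates of the zero pair. By Arzel\`a--Ascoli it is compact for uniform convergence of $(Z,z,z')$.

Assign to each pair in $\mathcal K$ the set of its updates by anonymous rules. This is a nonempty subset of $\mathcal K$. It is convex because the update is affine in $\mu$.

To see that the graph is closed, let $(Z^n,z^n)\to(Z,z)$, with rules $\mu^n$ whose updates converge. For each $r$, the measures $\mu^n(\cdot|w,r)\,dw$ live on a fixed compact set, so they converge weakly along a subsequence. The limit is $\Gamma$-invariant and has Lebesgue marginal in $w$. Every point of its support is a limit of stage equilibria for $Z^n$, and hence a stage equilibrium for $Z$. Disintegrate the limit, correct the kernel on a null set, and average over $\Gamma$. This represents the limit by an anonymous rule $\mu$ for $Z$. At fixed $(y,b,r)$, the $n$th update is the integral against these measures of a continuous function, and these functions converge uniformly. So the limit of the updates is the update of $(Z,z)$ by $\mu$.

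By (F2), some $(Z,z)\in\mathcal K$ equals its own update by a rule $\mu$. It remains to remove the randomization. Let $\mathcal V(w,r)\subset\R^J$ be the set of payoff vectors \eqref{eq:stage} of the elements of $\mathcal E(w,r)$. This correspondence has compact graph, and $V(w,r)$ lies in its convex hull. Apply (F3) with $s=(b,r')$ and with $P(\cdot|s)$ the law of $W$ under $\E_{b,r'}$. We obtain a Borel map $V^*(b,w,r')\in\mathcal V(w,r')$ such that
\[
Z_j(b,r)=\beta\sum_{r'}Q_{rr'}\,\E_{b,r'}V_j^*(b,W,r')\qquad\text{for all } j,b,r .
\]
Apply (F1) on the graph of $\mathcal V$ to choose, in a Borel way, an element of $\mathcal E(w,r')$ with payoff vector $V^*(b,w,r')$. Play it when $(b(t-1),W(t),r(t))=(b,w,r')$. By Section~\ref{sec:dp} this is a clearing equilibrium, which proves (ii). \qed

\begin{lemma}\label{le:hide}
Fix $b$, $r$ and an agent $j$ whose type $k$ has at least $N$ members, and write $\E=\E_{b,r}$. Let $v(x;w)$ be Borel, symmetric in $w$ and $C^1$ in $x\in I_k$, with $\sup|v|+|I_k|\sup|v'|\le A$. Then for every bounded Borel $h$ on $I_k$,
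\[
\Big|\int h(x)\,\E\big[v(x;(x,W_{-j}))-v(x;W)\big]dx\Big|\le A[h]_N+A\|h\|_1\,[f_k(\cdot|b_j,r)]_N .
\]
\end{lemma}

\begin{proof}
Let $\chi=\int\ul f$ and $\nu=\ul f/\chi$; if $\chi=0$, let $\nu$ be any density on $I_k$. Let $X\sim\nu$ be independent of $W$. We first show that, for bounded symmetric Borel $F$,
\begin{equation}\label{eq:hide}
\Big|\int h(x)\,\E\big[F(x,W_{-j})-F(X,W_{-j})\big]dx\Big|\le\|F\|_\infty[h]_N .
\end{equation}
Fix a set $E$ as in the definition of $[h]_N$. The integral over $E$ contributes at most $2\|F\|_\infty\int_E|h|$. We may thus assume that $h=0$ on $E$, that $\chi>0$, and that $\int h^2/\ul f<\infty$. The left side of \eqref{eq:hide} is then $|\E[\varphi(X)F(X,W_{-j})]|$, where $\varphi=h/\nu-\int h$. The variable $\varphi(X)$ has mean zero and variance at most $\chi\int h^2/\ul f$.

Let type $k$ have $n\ge N$ members. Each of their densities dominates $\chi\nu$. We may therefore generate the account of each of the other $n-1$ members by drawing from $\nu$ with probability $\chi$, and from a residual law otherwise. Let $S$ be the set of those who draw from $\nu$. Condition on $S$ and on the accounts outside $S\cup\{j\}$. Then $X$ and $(W_i)_{i\in S}$ are independent with law $\nu$, and $F$ is symmetric in them. So $\varphi(X)$ may be replaced by the average of $\varphi$ over these $|S|+1$ variables. By Cauchy--Schwarz,
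\[
|\E[\varphi(X)F(X,W_{-j})]|^2\le\|F\|_\infty^2\ \E\Big[\frac1{|S|+1}\Big]\ \chi\int\frac{h^2}{\ul f}.
\]
Since $|S|$ is binomial, $\E[1/(|S|+1)]=(1-(1-\chi)^n)/(n\chi)\le1/(N\chi)$. This proves \eqref{eq:hide}.

Now write $v(x;w)=v(\ul R_k;w)+\int_{I_k}\mathbf 1_{\{x>s\}}v'(s;w)\,ds$. Apply \eqref{eq:hide} to $h$ with $F=v(\ul R_k;\cdot)$, and to $h\mathbf 1_{(s,\infty)}$ with $F=v'(s;\cdot)$. Since $[h\mathbf 1_{(s,\infty)}]_N\le[h]_N$, we get
\[
\Big|\int h(x)\,\E\big[v(x;(x,W_{-j}))-v(x;(X,W_{-j}))\big]dx\Big|\le A[h]_N .
\]
Finally, for fixed $x$, apply \eqref{eq:hide} to the density $f_k(\cdot|b_j,r)$ with $F=v(x;\cdot)$. This gives
\[
\big|\E[v(x;W)-v(x;(X,W_{-j}))]\big|\le A\,[f_k(\cdot|b_j,r)]_N .
\]
Integrate against $|h|$ and add the two bounds.
\end{proof}

\subsection{Proof of Corollary \ref{co:averse}}

The functions $h=\partial_y^if_k(\cdot|y,r)$, $i\le2$, are uniformly bounded, say by $K$.

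(a) If $\eps>0$ and $\ul f(x)=0$, then $g_k(\cdot|r)$ vanishes on $[x-\bar b_k,x]$. So do its derivatives, and hence $h(x)=0$. Taking $E=\{\ul f\le s\}$ gives
\[
[h]_N\le2K\,|\{0<\ul f\le s\}|+K\big(|I_k|/(Ns)\big)^{1/2}.
\]
With $s=N^{-1/2}$ we see that $\eta(N)\to0$.

(b) Let $E$ be the complement in $I_k$ of $\operatorname{supp}g_k^0(\cdot|r)+[0,\bar b_k]$. On $E$ only $\alpha g_k^1$ contributes to $h$. Off $E$, compactness shows that $\ul f$ is at least a positive constant times $\alpha$. Hence $\eta(N)\le K'(\alpha+(\alpha N)^{-1/2})$, with $K'$ independent of $\alpha$ and $N$. The numbers $a,g_*,D$, and with them $\eta_0$, can be chosen independently of $\alpha\le\frac12$. So $\eta(N)\le\eta_0$ once $\alpha$ is small and $\alpha N$ is large. \qed

\subsection{Proof of Theorem \ref{th:neutral}}

We use Lemma~\ref{le:steep} with $\ell=M$ and $\kappa_0=1/M$. By (B1), $d$ is nonincreasing and $M$-Lipschitz. The letter $K$ denotes constants with the dependence stated in the theorem, and $\|\cdot\|$ is the supremum norm.

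We look for values of the form $p(x,r)w_j+\Phi_j(x,r)$, where $x\in I$ is the mean account. Let $\mathcal X$ be the set of Borel pairs $(p,\Phi)$ such that each $p(\cdot,r)$ is steep with values in $[\ul p,\bar p]$, and
\[
|\Phi_j|\le\bar\Phi:=M\big(1+\bar p(2+\bar R)\big)/(1-\beta).
\]
This set is closed under uniform limits. At a last date nobody banks, so the unique stage equilibrium has $p=d^{-1}(x)$ and $\Phi_j=\Pi_j(p)$. This pair is in $\mathcal X$, by Lemma~\ref{le:steep}(b) with $s=0$.

\medskip\noindent\textbf{Step 1: existence in one period.}
Let the next date be described by $(p^+,\Phi^+)\in\mathcal X$, and write $B=J^{-1}\sum_jb_j$. Then $Z_j(b)=b_jq(B)+\phi_j(B)$, where
\begin{align*}
q(B)&=\beta\sum_{r'}Q_{rr'}\int_Ip^+(x,r')\,g(x-B|r')\,dx,\\
\phi_j(B)&=\beta\sum_{r'}Q_{rr'}\int_I\big[\theta_j(x-B)\,p^+(x,r')+\Phi_j^+(x,r')\big]g(x-B|r')\,dx .
\end{align*}
These functions depend linearly on $(p^+,\Phi^+)$, and their $C^2$ norms are at most $K(\|p^+\|+\|\Phi_j^+\|)$. Also $0\le q\le\beta\bar p$. By Lemma~\ref{le:steep}(a), $q$ is $\omega$-decreasing, so $q'\le-\kappa$. We have $\partial_{b_j}Z_j=m_j(b_j,B)$, where
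\[
m_j(y,B)=q(B)+\big(yq'(B)+\phi_j'(B)\big)/J .
\]
If $J_0$ is large, then for $J\ge J_0$, uniformly on $\mathcal X$,
\begin{equation}\label{eq:m}
\partial_ym_j\le-\kappa/J,\qquad -K\le\partial_Bm_j\le-\kappa/2,\qquad |m_j-q|\le c_0/2,\qquad m_j<\bar p .
\end{equation}
Thus $Z_j$ is concave in $b_j$. At prices $p\ge\bar p$ nobody banks, and (B3) gives $\sum_j\psi_j>0$. At prices $p\le\ul p$ it gives $\sum_j\psi_j<0$. By Lemma~\ref{le:stage} a stage equilibrium exists, and every stage equilibrium has $p\in(\ul p,\bar p)$. The equilibrium conditions involve $w$ only through the equation $d(p)+B=x$.

\medskip\noindent\textbf{Step 2: comparison.}
Take two elements of $\mathcal X$, with marginal values $m_j$ and $\tilde m_j$, and put $\Theta=\max_j\|m_j-\tilde m_j\|$. Let $(p,b)$ and $(\tilde p,\tilde b)$ be corresponding stage equilibria at $x$ and $\tilde x$, in the same regime. If $\tilde b_j>b_j$, the first-order conditions give
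\begin{equation}\label{eq:foc}
\tilde p\le\tilde m_j(\tilde b_j,\tilde B),\qquad m_j(b_j,B)\le p .
\end{equation}
By \eqref{eq:m}, it follows that
\begin{equation}\label{eq:comp}
\tilde p-p+\frac\kappa J(\tilde b_j-b_j)\le m_j(b_j,\tilde B)-m_j(b_j,B)+\Theta .
\end{equation}
Let $\tilde x=x$ and, by symmetry, $\tilde B\ge B$. If $\tilde B=B$, then $\tilde p=p$. If $\tilde B>B$, then $\tilde p>p$, and \eqref{eq:comp} applies to some $j$. In both cases we get the first inequality in
\begin{equation}\label{eq:stab}
|\tilde p-p|+\frac\kappa2|\tilde B-B|\le\Theta,\qquad \frac1J|\tilde b_j-b_j|\le K\Theta\quad\text{for all }j .
\end{equation}
The second follows from the first and \eqref{eq:comp}, with the two equilibria exchanged if necessary. Taking $\Theta=0$ shows that the stage equilibrium is unique. It has closed graph, so it is continuous in $x$.

Next let $\tilde m=m$ and $\tilde x>x$, and put $s=\tilde B-B$. If $s\le0$, then $d(\tilde p)>d(p)$, so $\tilde p<p$. If $s>0$, then \eqref{eq:comp} gives $\tilde p<p$, and \eqref{eq:foc} gives
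\[
p-\tilde p\ge q(B)-q(\tilde B)-c_0\ge\omega(s)-c_0 .
\]
In both cases $\tilde x-x-s=d(\tilde p)-d(p)\le M(p-\tilde p)$. By Lemma~\ref{le:steep}(b), the price is a steep function of $x$.

Agent $j$'s payoff is $pw_j+\Phi_j$, where, with $B_{-j}=B-b_j/J$,
\begin{equation}\label{eq:Phi}
\Phi_j=\Pi_j(p)+\max_{y\in[0,\bar b_j]}\Big\{y\big(q(B_{-j}+y/J)-p\big)+\phi_j(B_{-j}+y/J)\Big\}.
\end{equation}
Thus $|\Phi_j|\le M(1+\bar p)+M\bar p+M\bar R\bar p+\beta\bar\Phi=\bar\Phi$. So one step of backward induction maps $\mathcal X$ into itself.

For $T<\infty$, Section~\ref{sec:dp} now gives a clearing equilibrium of the stated form. Suppose that another clearing equilibrium agrees with it after date $t$. At every history of date $t$ it must then play a stage equilibrium for the same $Z$, so it agrees at date $t$ as well. Backward induction proves (i).

\medskip\noindent\textbf{Step 3: contraction.}
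For two elements of $\mathcal X$ let $P=\|p^+-\tilde p^+\|$ and $F=\max_j\|\Phi_j^+-\tilde\Phi_j^+\|$. The formulas of Step 1 give
\[
\|q-\tilde q\|\le\beta P,\qquad \|\phi_j-\tilde\phi_j\|\le\beta F+KP,\qquad \Theta\le\beta P+K(P+F)/J,
\]
where $\Theta$ is now also maximized over regimes. Since $\Pi_j$ is $M$-Lipschitz, \eqref{eq:stab} and \eqref{eq:Phi} give
\[
\|p-\tilde p\|\le\Theta,\qquad \|\Phi_j-\tilde\Phi_j\|\le\beta F+KP+K\Theta .
\]
Combining these bounds,
\[
\|p-\tilde p\|+J^{-1/2}\max_j\|\Phi_j-\tilde\Phi_j\|\le\big(\beta+KJ^{-1/2}\big)\big(P+J^{-1/2}F\big).
\]
For time-independent data and large $J_0$, the backward step is therefore a contraction of $\mathcal X$ in this weighted norm. By Section~\ref{sec:dp}, its fixed point gives a stationary Markov clearing equilibrium. The set $\mathcal X$ has diameter at most $K$, and $p^T$ results from $T-1$ steps applied to the last-date pair. This gives the estimate in (ii). \qed

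\end{document}
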